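# A Short Convergence Proof for Primal-Dual Splitting in Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the convergence theorems of Chavent, Kunisch and Roberts for two splitting algorithms that estimate a diffusion coefficient. As in their work, the data are attainable and observed in $H_0^1$, the coefficient has positive pointwise bounds and lies in a Hilbert space compactly embedded in $L^\infty$, the regularization parameter is small, and the iterates are confined to a neighborhood of the solution. The proof rests on an exact expansion of the cost functional and needs no analysis of the unpenalized problem. It applies to every value of the penalty parameter and gives a geometric rate.

**Key-words:** parameter estimation, primal-dual formulation, splitting algorithms, regularization

## 1 Introduction

This paper gives a simpler proof of the main convergence results of Chavent, Kunisch and Roberts [5, Theorems 4.1 and 4.2]. These concern the recovery of $a$ in

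$$-\operatorname{div}(a\nabla u)=f \ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

from an attainable observation $z\in H_0^1(\Omega)$ of $u$.

In the primal-dual approach, the coefficient $a$, the state $u$ and the flux $q$ are independent unknowns. The cost is the sum of a data misfit, a regularization term with weight $\beta$, and the primal and dual energies with weight $1/\varepsilon$. Such energy functionals also occur in impedance tomography [7] and in elasticity imaging, where Aquino and Bonnet [2] studied their asymptotic convexity. The cost is not jointly convex in general. The theorems of [5] state that, for small $\beta$ and then small $\varepsilon$, successive minimization in the separate variables, carried out near a minimizer, nevertheless converges strongly to it.

Most of the original proof is spent on local coercivity of the Hessian [5, Propositions 3.2–3.5]. It first establishes weak, then strong, convergence to the regularized least squares problem as $\varepsilon\to0$. It then imports two facts about that limit problem: uniqueness of its solution, from [8], and an $o(\sqrt\beta)$ bound for its misfit. Finally, each algorithm receives its own convergence proof.

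The general theory of alternating minimization, due among others to Beck and Tetruashvili [3] and Both [4], shortens this last stage. However, it takes a convexity estimate as a hypothesis. The shortest route we know from the literature therefore still passes through all of [5, Propositions 3.2–3.5].

Here that chain is replaced by one identity and one comparison. The identity shows that the lack of convexity at a point is controlled by a single number $\theta$. Comparison with the coefficients that reproduce the data shows that $\theta<1/2$ at the minimizer when $\beta$ is small, whatever the value of $\varepsilon$. The limit $\varepsilon\to0$, the limit problem, the two imported facts and the computation of the Hessian are no longer needed.

Several ingredients have earlier sources. Our identity is a finite-increment form of the Hessian formula [5, (3.19)]. Inequality (3.1) is [5, (3.11)], obtained with the same test field. The weak limit argument in §3 adapts the usual consistency proof for Tikhonov regularization [6]. The idea that a small multiplier, here the residual divided by $\varepsilon$, forces a unique global minimum appears for semilinear control in [1]. The contraction step in §4 is the one in [4, Theorem 4.1]. Everything we use from these works is proved below.

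The formulation and the identity are given in §2, and $\theta$ is estimated in §3. Both algorithms are treated together in §4.

## 2 Exact expansion of the primal-dual functional

Let $\Omega\subset\mathbb R^d$ be a bounded domain and $f\in L^2(\Omega)$. We write $\|\cdot\|$ for the $L^2$ norm. Let $Q$ be a Hilbert space compactly embedded in $L^\infty(\Omega)$, with $|h|_{L^\infty}\le k|h|_Q$. Given $0<\nu\le\mu$, put

$$C=\{a\in Q:\nu\le a\le\mu\},\qquad Y_f=\{q\in L^2(\Omega)^d:\operatorname{div}q=f\},\qquad \mathcal A=C\times H_0^1\times Y_f .$$

For $a^\sharp\in Q$, $z\in H_0^1$ and $\beta,\varepsilon>0$, the cost of $x=(a,u,q)$ is

$$J(x)=\frac12\|\nabla(u-z)\|^2+\frac\beta2|a-a^\sharp|_Q^2+\frac1\varepsilon\int_\Omega\Big(\frac a2|\nabla u|^2-fu+\frac{|q|^2}{2a}\Big), \tag{2.1}$$

and the problem is

$$\min J(x)\quad\text{over }x\in\mathcal A. \tag{$\mathcal P_\varepsilon$}$$

Increments $\delta=(h,v,p)$ are measured by $|\delta|^2=|h|_Q^2+\|\nabla v\|^2+\|p\|^2$. They will always satisfy $\operatorname{div}p=0$, so this is the norm of the space $\mathcal X=Q\times H_0^1\times H_{div}$ used in [5].

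If $q\in Y_f$, then $-\int fu=\int q\cdot\nabla u$, and so

$$J(x)=\frac12\|\nabla(u-z)\|^2+\frac\beta2|a-a^\sharp|_Q^2+\frac1{2\varepsilon}\int_\Omega a|r|^2,\qquad r=\nabla u+\frac qa . \tag{2.2}$$

On $\mathcal A$, a bound for $J$ thus bounds $a$, $u$, $r$ and $q=a(r-\nabla u)$. In particular, some minimizing sequence converges weakly in $\mathcal A$. Along it $a_j\to a$ in $L^\infty$, hence $\sqrt{a_j}\,r_j\rightharpoonup\sqrt a\,r$. By weak lower semicontinuity of norms, $(\mathcal P_\varepsilon)$ has a solution.

To leave room around $C$, we work on the convex set

$$D=\{a\in Q:\nu/2\le a\le2\mu\}\times H_0^1\times Y_f .$$

For $x,\tilde x\in D$ define

$$R(x,\tilde x)=J(\tilde x)-J(x)-J'(x)(\tilde x-x),\qquad \theta(x)=\frac{k\|r\|}{\varepsilon\sqrt\beta}.$$

**Proposition 2.1** *Let $x,\tilde x\in D$ have residuals $r,\tilde r$, and let $\tilde x-x=\delta=(h,v,p)$. Then*

$$R(x,\tilde x)=\frac12\|\nabla v\|^2+\frac\beta2|h|_Q^2+\frac1{2\varepsilon}\int_\Omega\tilde a|\tilde r-r|^2+\frac1\varepsilon\int_\Omega h\,r\cdot\nabla v. \tag{2.3}$$

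**Proof:** The first two terms of (2.2) are quadratic and give the first two terms of (2.3). The definition of the residual gives

$$\tilde a(\tilde r-r)=p+\tilde a\nabla v-hq/a. \tag{2.4}$$

Squaring $\tilde r=r+(\tilde r-r)$ and using (2.4) with $\tilde a=a+h$, we get

$$\tilde a|\tilde r|^2-a|r|^2=\Big[h|r|^2+2r\cdot(p+a\nabla v-hq/a)\Big]+\tilde a|\tilde r-r|^2+2h\,r\cdot\nabla v .$$

The bracket is linear in $\delta$, and the other two terms have integrals $O(|\delta|^2)$. After integration and division by $2\varepsilon$, the bracket is therefore the derivative and the other terms are the remainder. ∎

**Corollary 2.1** *Fix $\beta,\varepsilon>0$ and a bounded set $\mathcal B\subset D$. There are $\gamma,L>0$ such that, for all $x\in\mathcal B$ and $\tilde x\in D$,*

$$R(x,\tilde x)\le L|\tilde x-x|^2,\qquad\text{and}\qquad R(x,\tilde x)\ge\gamma|\tilde x-x|^2\ \text{ if }\ \theta(x)\le\tfrac12 .$$

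**Proof:** Let $S$ be the sum of the first three terms of (2.3). By (2.4),

$$\|\tilde a(\tilde r-r)-p\|\le2\mu\|\nabla v\|+\frac{2k\|q\|}{\nu}|h|_Q .$$

Hence $S$ lies between two fixed positive multiples of $|\delta|^2$. Moreover,

$$|R-S|\le\frac{k\|r\|}{\varepsilon}\,|h|_Q\|\nabla v\|\le\theta(x)\,S,$$

and $\theta$ is bounded on $\mathcal B$. ∎

## 3 Smallness of the residual as $\beta\to0$

The data are called *attainable* if the set

$$E=\{b\in C:-\operatorname{div}(b\nabla z)=f\}$$

is nonempty. It may contain more than one element. For $b\in E$, the point $(b,z,-b\nabla z)$ belongs to $\mathcal A$ and has cost $\frac\beta2|b-a^\sharp|_Q^2$. Every solution $x=(a,u,q)$ of $(\mathcal P_\varepsilon)$ therefore has the following two properties:

- **(A)** $(u,q)$ minimizes $J(a,\cdot,\cdot)$ over $H_0^1\times Y_f$;
- **(B)** $J(x)\le\frac\beta2|b-a^\sharp|_Q^2$ for all $b\in E$.

**Proposition 3.1** *Let the data be attainable. There is $\bar\beta>0$ such that, for all $0<\beta\le\bar\beta$ and all $\varepsilon>0$, every $x\in\mathcal A$ satisfying (A) and (B) has $\theta(x)<1/2$.*

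**Proof:** By (A), the functional (2.2) is stationary in $u$. This says that $p=ar+\varepsilon\nabla(u-z)$ is divergence free. Thus $p$ is an admissible variation of $q$, and stationarity in $q$ gives $\int r\cdot p=0$. By the Cauchy–Schwarz inequality,

$$\nu\|r\|\le\varepsilon\|\nabla(u-z)\|. \tag{3.1}$$

Using first (3.1) and then (B), we obtain for every $b\in E$

$$\frac{\nu(\nu+\varepsilon)}{k^2}\,\theta(x)^2\ \le\ \frac1\beta\Big(\|\nabla(u-z)\|^2+\frac\nu\varepsilon\|r\|^2\Big)\ \le\ |b-a^\sharp|_Q^2-|a-a^\sharp|_Q^2 . \tag{3.2}$$

Suppose the proposition is false. Then there are $\beta_j\to0$, $\varepsilon_j>0$ and corresponding points $x_j$ satisfying (3.2), with $\theta(x_j)\ge1/2$.

Fix any $b\in E$. The outer terms of (3.2) show that $\varepsilon_j$ and $|a_j|_Q$ are bounded. The second inequality then gives $u_j\to z$ in $H_0^1$ and $r_j\to0$ in $L^2$. Along a subsequence, $a_j$ converges to some $\bar a\in C$, weakly in $Q$ and strongly in $L^\infty$. Hence

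$$q_j=a_j(r_j-\nabla u_j)\longrightarrow-\bar a\nabla z\quad\text{in }L^2 .$$

Since $\operatorname{div}q_j=f$, it follows that $\bar a\in E$.

Now take $b=\bar a$ in (3.2). The right side has $\limsup\le0$ by weak lower semicontinuity, while the left side is at least $\nu^2/(4k^2)$. This is a contradiction. ∎

**Corollary 3.1** *Let the data be attainable, $0<\beta\le\bar\beta$ and $\varepsilon>0$. Then $(\mathcal P_\varepsilon)$ has a unique solution $x_\varepsilon=(a_\varepsilon,u_\varepsilon,q_\varepsilon)$. There are $\gamma>0$ and a convex product neighborhood $V$ of $x_\varepsilon$ in $Q\times H_0^1\times L^2(\Omega)^d$ such that*

$$R(x,\tilde x)\ge\gamma|\tilde x-x|^2\qquad\text{for all }x,\tilde x\in V\cap D. \tag{3.3}$$

**Proof:** Let $x_\varepsilon$ be a solution. By Proposition 3.1 and continuity, $\theta<1/2$ and $\nu/2\le a\le2\mu$ on a product $V$ of small open balls centered at its components. Corollary 2.1 gives the inequality in (3.3) for $x\in V\cap D$ and every $\tilde x\in D$. For $\tilde x\in\mathcal A$, optimality gives $J'(x_\varepsilon)(\tilde x-x_\varepsilon)\ge0$. Thus $J(\tilde x)-J(x_\varepsilon)\ge\gamma|\tilde x-x_\varepsilon|^2$, which proves uniqueness. ∎

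## 4 Convergence of the splitting algorithms

Let $K=K_a\times K_u\times K_q$, where the factors are nonempty closed convex subsets of $C$, $H_0^1$ and $Y_f$. The two algorithms of [5] generate $x_n=(a_n,u_n,q_n)\in K$, for $n=1,2,\dots$, as follows.

**Algorithm 4.1** Starting from $u_0\in H_0^1$ and $q_0\in L^2(\Omega)^d$, repeat:

- (i) $a_n$ minimizes $J(\cdot,u_{n-1},q_{n-1})$ on $K_a$;
- (ii) $q_n$ minimizes $J(a_n,u_{n-1},\cdot)$ on $K_q$;
- (iii) $u_n$ minimizes $J(a_n,\cdot,q_n)$ on $K_u$.

**Algorithm 4.2** Starting from $u_0\in H_0^1$, repeat:

- (i) $(a_n,q_n)$ minimizes $J(\cdot,u_{n-1},\cdot)$ on $K_a\times K_q$;
- (ii) $u_n$ minimizes $J(a_n,\cdot,q_n)$ on $K_u$.

The function $|q|^2/a$ is jointly convex for $a>0$. By (2.1), each step therefore minimizes a continuous, coercive, strictly convex functional on a closed convex set, and has a unique solution.

For fixed $a$, (2.1) is a function of $u$ plus a function of $q$. So steps (ii) and (iii) of Algorithm 4.1 together minimize over $(u,q)$. Each algorithm thus alternates between just two blocks: first $a$ and then $(u,q)$, or first $(a,q)$ and then $u$.

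**Theorem 4.1** *Let the data be attainable, $0<\beta\le\bar\beta$ and $\varepsilon>0$. Take $x_\varepsilon$, $V$ and $\gamma$ from Corollary 3.1, and suppose that $x_\varepsilon\in K\subset V$. For either algorithm and any initial guess, $x_n\to x_\varepsilon$ in $\mathcal X$. More precisely, there is $t\in(0,1)$ such that*

$$\gamma|x_n-x_\varepsilon|^2\le J(x_n)-J(x_\varepsilon)\le(1-t)^{n-1}\big(J(x_1)-J(x_\varepsilon)\big),\qquad n\ge1. \tag{4.1}$$

*The same holds for any $\beta,\varepsilon>0$, any solution $x_\varepsilon$, and any $V$ and $\gamma>0$ satisfying (3.3), provided $x_\varepsilon\in K\subset V$.*

**Proof:** Put $e_n=J(x_n)-J(x_\varepsilon)$. By (3.3),

$$\min\{R(x_\varepsilon,x_n),\,R(x_n,x_\varepsilon)\}\ge\gamma|x_n-x_\varepsilon|^2 . \tag{4.2}$$

Since $J'(x_\varepsilon)(x_n-x_\varepsilon)\ge0$, the first inequality in (4.1) follows.

The values $J(x_n)$ do not increase, so $\{x_n\}$ is bounded. Take the constant $L$ of Corollary 2.1 for this set, enlarged so that $L>\gamma$, and let $t=\gamma/L$.

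Split $\delta=x_\varepsilon-x_n=\delta'+\delta''$ into its components in the first and second blocks. The point $x_n$ is optimal in the second block, so $J'(x_n)\delta''\ge0$. By (4.2),

$$-e_n=J'(x_n)\delta+R(x_n,x_\varepsilon)\ge J'(x_n)\delta'+\gamma|\delta'|^2 .$$

The point $x_n+t\delta'\in K$ is a competitor in the next minimization over the first block. Since $Lt=\gamma$,

$$e_{n+1}\le J(x_n+t\delta')-J(x_\varepsilon)\le e_n+t\big(J'(x_n)\delta'+\gamma|\delta'|^2\big)\le(1-t)e_n .$$

This proves (4.1). ∎

**Remark 4.1** Theorem 4.1 contains Theorems 4.1 and 4.2 of [5]. There one takes $u_0=z$ and

$$K=\mathcal A\cap\big(\overline U(a_\varepsilon)\times\overline U(u_\varepsilon)\times\overline U(q_\varepsilon)\big).$$

The product of closed convex neighborhoods on the right lies in a convex neighborhood $V$ on which

$$J''(x)(\delta,\delta)\ge c|\delta|^2\qquad\text{whenever }\operatorname{div}q=f,\ \operatorname{div}p=0,$$

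for some $c>0$. By Taylor's formula, this bound implies (3.3) with $\gamma=c/2$, so every neighborhood allowed in [5] is covered.

Conversely, on the neighborhood of Corollary 3.1, put $\tilde x=x+s\delta$ in (3.3), divide by $s^2$ and let $s\to0$. This gives the Hessian bound with $c=2\gamma$. Thus [5, Proposition 3.5] is recovered as well, without its smallness condition on $\varepsilon$.

The proof of the original theorems is now complete. With a suitable initialization, the same estimates also remove the need to know a neighborhood of the solution.

**Corollary 4.1** *Let the data be attainable, $0<\beta\le\bar\beta$ and $\varepsilon>0$. Then Algorithm 4.2 with $K=\mathcal A$ and $u_0=z$ satisfies (4.1) for some $\gamma>0$ and $t\in(0,1)$.*

**Proof:** Every iterate satisfies (A), because $u$ and $q$ separate in (2.1). It also satisfies (B), because for $b\in E$

$$J(x_n)\le J(a_1,z,q_1)\le J(b,z,-b\nabla z).$$

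By Proposition 3.1, $\theta<1/2$ on the bounded set $\{x_\varepsilon,x_1,x_2,\dots\}$. Corollary 2.1 now gives (4.2), which is the only consequence of (3.3) used in the proof of Theorem 4.1. ∎

**Remark 4.2** As in [5], the threshold $\bar\beta$ is not explicit. It is independent of $\varepsilon$, but $V$, $\gamma$ and $t$ may depend on $\beta$ and $\varepsilon$. The constant $t$ may also depend on the initial guess.
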